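# Universal Compression of Gaussian Vectors Without Losing Ground to Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*—When k ≥ 3, James-Stein shrinkage describes every symbol of an i.i.d. k-variate Gaussian sequence more cheaply in expectation than Maximum Likelihood (ML) does, whatever the mean. We ask what it costs to give an arbitrary compressor such a guarantee. If the guarantee is required at every symbol, an added redundancy of (1+o(1)) log n suffices. If it is required on blocks of growing length, multiplying the redundancy by k/(k−2) suffices, up to o(log n). Neither constant can be improved. We also determine where a compressor with the symbolwise guarantee can beat the leading term of Rissanen's (k/2) log n bound: exactly on countable unions of sets of Hausdorff dimension less than k−2. Bayes mixtures with this guarantee can gain unboundedly over ML exactly on polar sets, while compressors that change their prior can do so on larger sets.**

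## I. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. $\mathcal N(\mu,I)$ in $\mathbb R^k$, with $k\ge3$ and $\mu$ unknown. Santhanam and Bakshi [1] compare compressors that describe each vector by a Gaussian centered at an estimate of $\mu$. Their Corollary 1 shows that the James-Stein estimate beats the ML estimate at every position and for every $\mu$. Thus its expected lead over ML never shrinks. We call a compressor with this property *safe*.

To do well on a whole set of means, [1] then mixes many shrinkage targets, and from that point measures only the total redundancy. We ask what it would cost to keep the guarantee. *Given any compressor, tuned to any knowledge about the mean, how closely can a safe compressor follow it?* Averaging with the ML compressor stays within one bit of both in total, but the average can build a large lead and later give it all back.

The answer is governed by capacity rather than volume. Informally, suppose the mean is one of $M$ evenly spread points in a cube. The points can be told apart once $n^{k/2}\approx M$, and the unconstrained redundancy is about $\log M$. A safe compressor cannot exploit them until the balls of radius $n^{-1/2}$ around them have small Newtonian capacity, which happens when $n^{(k-2)/2}\approx M$. By then it has spent $\frac{k}{k-2}\log M$. We prove that this loss is real, and that for safety on growing blocks nothing worse can happen.

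Superharmonic priors have long been known to improve on ML. This is due to Stein [2] and George [3] for estimation, and to Komaki [4] and George, Liang and Xu [5] for prediction. Our first compressor and its safety come from [5], the closest earlier work. The link between admissibility and potential theory goes back to Brown [6]; see also [7], [8]. Doing well at favored means under a bound on the maximum risk was studied, at a single sample size, in [9]–[11]. Without any guarantee, the means at which $\frac k2\log n$ can be beaten to first order form a Lebesgue null set [12], as in Le Cam's theorem on superefficiency [13], [14]. To our knowledge, neither the cumulative price of safety nor the corresponding exceptional sets have been determined before.

Section II states the results. Section III builds the compressors, Section IV proves the lower bound, and Section V treats the exceptional sets.

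## II. Problem Setup and Main Results

The dimension $k\ge3$ is fixed and logarithms are natural. The letters $c,C$ denote positive constants that depend only on $k$ unless stated otherwise. Let $\gamma_t$ be the pdf of $\mathcal N(0,tI)$, and for a measure $\Pi$ write $\Pi_t=\Pi*\gamma_t$.

### A. Safe compressors

As in [1], one sample is given for free. A compressor $q$ is a sequence of conditional pdfs $q(x_{l+1}|x_1,\ldots,x_l)$, $l\ge1$. Its redundancy is
$$R_n(\mu,q)=\mathbb E_\mu\log\frac{p_\mu(X_2,\ldots,X_n)}{q(X_2,\ldots,X_n|X_1)},$$
which is nondecreasing in $n$. The compressor $q_{ML}$ describes $X_{l+1}$ by $\mathcal N(\bar X_l,I)$, and $R_n(\mu,q_{ML})=\sum_{l<n}\frac k{2l}$. The *lead* of $q$ is
$$S_n(\mu)=R_n(\mu,q_{ML})-R_n(\mu,q).$$

*Definition 1:* A *schedule* is a sequence of integers $1=n_0<n_1<\cdots$ with $\log n_{j+1}/\log n_j\to1$. It is *expanding* if also $n_{j+1}/n_j\to\infty$, as for $n_j=(j+1)!$. A compressor is *safe on the schedule* if $S_{n_{j+1}}(\mu)\ge S_{n_j}(\mu)$ for all $j$ and all $\mu\in\mathbb R^k$. It is *symbolwise safe* if $S_n(\mu)$ is nondecreasing in $n$ for all $\mu$.

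A symbolwise safe compressor is safe on every schedule.

### B. Mixture compressors

Let $\Pi$ be a nonzero measure with $\Pi_1$ finite everywhere. The *mixture* $q_\Pi$ uses the Bayes predictive pdfs of the prior $\Pi$. Lebesgue measure gives $q_{\rm flat}$, whose redundancy is exactly $\frac k2\log n$.

Consider the block of positions $(n,N]$, and put $t=1/n$ and $s=1/N$. By sufficiency of the sample mean, the conditional pdfs of this block satisfy
$$\frac{q_\Pi}{q_{\rm flat}}=\frac{\Pi_s(\bar X_N)}{\Pi_t(\bar X_n)}.\tag{1}$$
We call $\mathbb E_\mu\log(q/q_{\rm flat})$ the *saving* of $q$ on the block. Since $0\le\frac1l-\log(1+\frac1l)\le\frac1l-\frac1{l+1}$,
$$\text{saving}\le S_N-S_n\le\text{saving}+\tfrac k2(t-s).\tag{2}$$
Put $w_t=\gamma_t*\log\Pi_t$. By (1), the saving of $q_\Pi$ is $w_s(\mu)-w_t(\mu)$ whenever both terms are finite. The function $\log\Pi_t(x)+\|x\|^2/2t$ is convex, so two uses of Jensen's inequality give
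$$\log\Pi_t-\tfrac k2\le w_t\le\log\Pi_{2t}.\tag{3}$$
In particular, for a probability measure $\nu$,
$$R_n(\mu,q_\nu)\le\log\frac1{\nu(B(\mu,n^{-1/2}))}+C.\tag{4}$$

### C. Main results

*Theorem 1:* Let $q$ be any compressor.

(a) There is a symbolwise safe mixture $q'$ such that for all $\mu$ and $n$,
$$R_n(\mu,q')\le R_n(\mu,q)+\log n+2\log\log(3n)+\tfrac12\|\mu\|^2+C.$$

(b) For every expanding schedule there is a compressor $q''$, safe on that schedule, such that for all $\mu$,
$$R_n(\mu,q'')\le\frac k{k-2}\Big(R_n(\mu,q)+\tfrac12\|\mu\|^2\Big)+o(\log n).$$
The last term depends only on $k$ and the schedule. □

*Theorem 2:* Fix a schedule and $0<d\le k-2$. There is a probability measure $\nu$ on a compact set $K$ of Hausdorff and box dimension $d$ with the following properties. Uniformly on $K$, $R_n(\mu,q_\nu)\le(\frac d2+o(1))\log n$. However, every $q$ that is safe on the schedule satisfies
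$$\liminf_{n\to\infty}\frac{R_n(\mu,q)}{\log n}\ge\frac k{k-2}\cdot\frac d2\qquad\text{for $\nu$-almost every }\mu.$$
□

So the factor $k/(k-2)$ is optimal at every level $d$. Taking $d=k-2$ shows that the coefficient of $\log n$ in Theorem 1(a) is also optimal.

The next two results describe where a safe compressor can win.

*Theorem 3:* Let $E\subset\mathbb R^k$. There is a symbolwise safe $q$ with
$$\liminf_{n\to\infty}\frac{R_n(\mu,q)}{\log n}<\frac k2\qquad\text{for all }\mu\in E$$
if and only if $E$ is a countable union of sets of Hausdorff dimension strictly less than $k-2$. □

A set is *polar* if some superharmonic function equals $+\infty$ on it. That function can be taken to be the Newtonian potential of a probability measure, and measures of finite energy give no mass to polar sets [15]. Let $U(q)=\{\mu:S_n(\mu)\to\infty\}$.

*Theorem 4:*

(a) A set lies in $U(q)$ for some symbolwise safe mixture $q$ if and only if it is polar.

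(b) If $q$ is safe on some schedule, then $\dim_HU(q)\le k-2$.

(c) There is a symbolwise safe $q$ for which $U(q)$ is not polar. □

## III. Safe shrinkage based compressors

We prove Theorem 1 in three steps:

- We shrink towards a probability measure $\nu$ of targets, and express the saving through the potential of $\nu$.
- We choose $\nu$ from the given compressor $q$.
- We stake the gain from the start of each block on a more aggressive compressor.

### A. Shrinking towards a measure

For a probability measure $\nu$, let
$$u_t=\int_t^\infty\nu_r\,dr.$$
Then $u_0$ is a constant multiple of the Newtonian potential of $\nu$. Also $u_t*\gamma_r=u_{t+r}$ and $u_1\le C$. Let $q_h$ be the mixture whose prior has density $u_0$.

For $r\le r'$ we have $\gamma_r\le(r'/r)^{k/2}\gamma_{r'}$. Hence
$$\nu_r\le(r'/r)^{k/2}\nu_{r'},\qquad u_{r'}\le u_r\le(r'/r)^{k/2-1}u_{r'},\qquad r\nu_r\le Cu_r.\tag{5}$$
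For $s<t$, Jensen's inequality gives $\gamma_t*\log u_t\le\gamma_s*\log u_{2t-s}$. So the saving of $q_h$ satisfies
$$w_s-w_t\ge\gamma_s*\log\frac{u_s}{u_{2t-s}}\ge0.\tag{6}$$
Thus $q_h$ is symbolwise safe, as shown in [5]. By (3),
$$R_n(\mu,q_h)\le\tfrac k2\log n-\log u_{1/n}(\mu)+C.\tag{7}$$

### B. Choosing the targets

*Lemma 5:* For every compressor $q$ there is a probability measure $\nu$ such that for all $\mu$ and $n$,
$$\log u_{1/n}(\mu)\ge\tfrac{k-2}2\log n-R_n(\mu,q)-\tfrac12\|\mu\|^2-2\log\log(3n)-C.$$

**Proof** Draw $X_1$ from $\mathcal N(0,I)$ and the later samples from $q$. Let $\nu^{(i)}$ be the resulting law of $\bar X_{2^i}$, and put
$$\nu=\sum_{i\ge0}\frac{\nu^{(i)}}{(i+1)(i+2)}.$$
Suppose $2^i\le n<2^{i+1}$ and let $t=2^{-i}$. Pass from the data to $\bar X_{2^i}$ and add independent $\mathcal N(0,tI)$ noise. Data processing and Jensen's inequality give
$$R_n(\mu,q)+\tfrac12\|\mu\|^2\ge D\big(\mathcal N(\mu,2tI)\,\|\,\nu^{(i)}_t\big)\ge-\tfrac k2\log(4\pi et)-\log\nu^{(i)}_{3t}(\mu).$$
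By (5), $u_{1/n}\ge u_{3t}\ge ct\,\nu^{(i)}_{3t}/((i+1)(i+2))$. Combining the two bounds proves the lemma. □

Theorem 1(a) follows from (7) and Lemma 5.

### C. Reinvesting the gain

*Proposition 6:* For every $\nu$ and every block $(n,N]$ there is a conditional pdf for the block whose saving, at every $\mu$, is nonnegative and at least
$$\frac k{k-2}\log\frac{u_{1/N}(\mu)}{u_{1/n}(\mu)}-\log\Big(1+\log\frac Nn\Big)-C.$$

**Proof** If $N\le4n$, use $q_h$. Its saving is nonnegative, and by (5) the displayed quantity is negative for large enough $C$.

Otherwise put
$$t=\frac1{2n},\qquad s=\frac1N,\qquad\ell=\log\frac ts\ge\log2,\qquad X=\bar X_{2n},\qquad Y=\bar X_N.$$
Use $q_h$ on $(n,2n]$. On $(2n,N]$ use the conditional pdf
$$\tilde q=\alpha(X)\,q_h+(1-\alpha(X))\,q_\Lambda,\qquad\alpha=\frac{u_{3t}}{u_t},\qquad\Lambda=\int_s^t\nu_{r-s}\,\frac{dr}r.$$

*Safety.* By (6), the saving on $(n,2n]$ is at least $-\mathbb E_\mu\log\alpha(X)\ge0$. Since $\tilde q\ge\alpha(X)q_h$, the saving on $(2n,N]$ is at least $\mathbb E_\mu\log\alpha(X)$. The sum is nonnegative.

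*Size of the saving.* From (5),
$$\alpha\ge c,\qquad1-\alpha\ge\frac{ct\,\nu_{2t}}{u_t},\qquad\Lambda_t\le C\ell\,\nu_{2t}.$$
Hence (1) gives
$$\frac{\tilde q}{q_{\rm flat}}\ge\frac{c\,F(Y)}{\ell\,u_t(X)},\qquad F=u_s+t\int_s^t\nu_r\,\frac{dr}r.\tag{8}$$

We bound $F$ by the splitting argument of Hedberg [16]. Let $0<\epsilon\le1$, and split $u_s-u_t=\int_s^t\nu_r\,dr$ at $r=\epsilon t$. The part with $r\le\epsilon t$ is at most $\epsilon F$. On the other part, (5) gives $\nu_r\le C(t/r)^{k/2}u_t/t$. Therefore, pointwise,
$$u_s\le\epsilon F+C\epsilon^{1-k/2}u_t.$$
Since $F\ge u_t$, we may take $\epsilon=(u_t/F)^{2/k}$. This gives $u_s\le Cu_t^{2/k}F^{1-2/k}$, that is,
$$\log F\ge\frac k{k-2}\log u_s-\frac2{k-2}\log u_t-C.$$

Insert this in (8) and take expectations. By (3), $\mathbb E_\mu\log u_s(Y)\ge\log u_s(\mu)-k/2$. By Jensen's inequality, both $\mathbb E_\mu\log u_t(Y)$ and $\mathbb E_\mu\log u_t(X)$ are at most $\log u_t(\mu)$. So the saving on $(2n,N]$ is at least
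$$\frac k{k-2}\log\frac{u_s(\mu)}{u_t(\mu)}-\log\ell-C.$$
Finally, $u_t\le Cu_{1/n}$ by (5). □

*Proof of Theorem 1(b):* Take $\nu$ from Lemma 5 and apply Proposition 6 to every block. The resulting $q''$ is safe by (2). Since the schedule is expanding,
$$\sum_{i<j}\Big[C+\log\Big(1+\log\frac{n_{i+1}}{n_i}\Big)\Big]=o(\log n_j).$$
The potential terms telescope. For $n_{j-1}<n\le n_j$ we have $\log n_j\sim\log n$ and $u_{1/n_j}\ge u_{1/n}$. Therefore
$$R_n(\mu,q'')\le R_{n_j}(\mu,q'')\le\frac k2\log n-\frac k{k-2}\log u_{1/n}(\mu)+o(\log n).$$
Substituting Lemma 5 cancels the term $\frac k2\log n$ and proves the claim. □

## IV. Lower bound for safe compressors

### A. The gain on one block

Write $\|\varphi\|_{H^1}^2=\int(\varphi^2+\|\nabla\varphi\|^2)$ and $J(f)=\int\|\nabla f\|^2/f$.

*Lemma 7:* Suppose $S_N\ge S_n$ on $\mathbb R^k$, and put $t=1/n$, $s=1/N$. Let $\nu$ be a compactly supported probability measure. Let $\varphi\in C_c^\infty$ satisfy $\varphi\ge1$ within distance $\sqrt t$ of the support of $\nu$. Then
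$$\int(S_N-S_n)\,d\nu\le\frac k2(t-s)+C\|\varphi\|_{H^1}\Big((t-s)\int_s^t\|\nu_r\|_2^2\,\frac{dr}r\Big)^{1/2}.$$

**Proof** Under a compactly supported probability prior $\Pi$, the average redundancy of the block is at least
$$I(\mu;\bar X_N)-I(\mu;\bar X_n)=\frac k2\log\frac Nn-\frac12\int_s^tJ(\Pi_r)\,dr,$$
where the equality is de Bruijn's identity. With (2), this gives
$$\int(S_N-S_n)\,d\Pi\le\frac12\int_s^t\big(k\,\Pi(\mathbb R^k)+J(\Pi_r)\big)\,dr.\tag{9}$$
Both sides are homogeneous in $\Pi$, so $\Pi$ need not be normalized.

Take $\Pi=\varphi^2dx+\lambda\nu$ with $\lambda>0$. By hypothesis, the left side of (9) is at least $\lambda\int(S_N-S_n)\,d\nu$. With $f=\varphi^2*\gamma_r$,
$$J(\Pi_r)\le2J(f)+2\lambda^2\int\frac{\|\nabla\nu_r\|^2}f.$$
Cauchy-Schwarz gives $J(f)\le4\int\|\nabla\varphi\|^2$.

For $y$ in the support of $\nu$ and $r\le t$,
$$f(x)\ge\gamma_r(x-y)\int_{\|z\|\le\sqrt r}e^{(x-y)\cdot z/r-\|z\|^2/2r}\,dz\ge c\,r^{k/2}\gamma_r(x-y),$$
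where the last step pairs $z$ with $-z$. It follows that
$$\frac{\|\nabla\gamma_r(x-y)\|}{\sqrt{f(x)}}\le Cr^{-1/2}\gamma_{4r}(x-y).$$
Integrate against $\nu(dy)$, square, and integrate in $x$. This gives $\int\|\nabla\nu_r\|^2/f\le C\|\nu_{4r}\|_2^2/r\le C\|\nu_r\|_2^2/r$. Thus
$$\int(S_N-S_n)\,d\nu\le\frac k2(t-s)+\frac{C(t-s)}\lambda\|\varphi\|_{H^1}^2+C\lambda\int_s^t\|\nu_r\|_2^2\,\frac{dr}r.$$
Optimizing over $\lambda$ proves the lemma. □

We use two elementary observations. First, we may assume that a schedule has $n_{j+1}\ge2n_j$. Indeed, moving from each retained term to the first term at least twice as large gives another schedule and preserves safety.

Second, suppose a cube of side $\rho$ is divided into $b^k$ equal cells, each of $\nu$-mass $b^{-k}$. Summing the maximum of the Gaussian kernel over the cells gives
$$\|\nu_r\|_2^2\le\sup\nu_r\le C\big(\rho^{-k}+b^{-k}r^{-k/2}\big).\tag{10}$$

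### B. A set that forces the factor k/(k−2)

*Proof of Theorem 2:* Put $\tau_j=\frac12\log n_j$ and $\delta(x)=\max\{\tau_{j+1}-\tau_j:\tau_j\le x\}$. By the definition of a schedule, $\delta(x)=o(x)$.

*The set.* Begin with the unit cube. At stage $i$ we have cubes of side $\rho_i=e^{-\theta_i}$, where $\theta_0=0$. Set
$$b_i=\Big\lceil\exp\sqrt{(1+\theta_i)\,\delta(2\theta_i)}\Big\rceil,\qquad T_i=\frac kd\log b_i,\qquad\theta_{i+1}=\theta_i+T_i.$$
Divide each cube into $b_i^k$ equal cells, and keep from each cell the concentric cube of side $\rho_{i+1}$. These choices ensure that
$$T_i=o(\theta_i),\qquad\delta(\theta_{i+1})=o(T_i),\qquad T_i\ge c\sqrt i.\tag{11}$$

Let $K$ be the limit set, and let $\nu$ give equal mass to the $\rho_i^{-d}$ cubes of stage $i$. Since $\theta_{i+1}/\theta_i\to1$, we have $\nu(B(\mu,r))=r^{d+o(1)}$ uniformly on $K$. So $K$ has Hausdorff and box dimension $d$, and (4) gives the bound for $q_\nu$.

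*Blocks with little gain.* Fix a small $\epsilon>0$. Call block $j$ *idle at stage $i$* if
$$[\tau_j,\tau_{j+1}]\subset\Big[\theta_i+\epsilon T_i,\ \theta_i+\Big(\frac d{k-2}-\epsilon\Big)T_i\Big].$$
For such a block write $t=1/n_j=\rho_i^2e^{-2x}$ and $s=1/n_{j+1}$. Here $x=\tau_j-\theta_i$, and $t/s=e^{o(T_i)}$ by (11).

Apply Lemma 7 to $\nu$ conditioned on one cube of stage $i$. A cutoff function around that cube has $\|\varphi\|_{H^1}^2\le C\rho_i^{k-2}$. Use (10) and $b_i^k=e^{dT_i}$. The square of the second term in Lemma 7 is then at most
$$C\rho_i^{k-2}\,t\log\frac ts\,\big(\rho_i^{-k}+b_i^{-k}s^{-k/2}\big)\le e^{o(T_i)}\big(e^{-2x}+e^{(k-2)x-dT_i}\big)\le e^{-\epsilon T_i+o(T_i)}.$$
Averaging over the cubes,
$$\int(S_{n_{j+1}}-S_{n_j})\,d\nu\le\frac k2(t-s)+e^{-\epsilon T_i/2+o(T_i)}.$$
Stage $i$ has $O(T_i)$ idle blocks. By (11), these bounds have a finite sum over all idle blocks of all stages. The increments are nonnegative, so for $\nu$-almost every $\mu$ the total lead gained on idle blocks is finite.

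*The redundancy.* ML spends at least $k(\tau_{j+1}-\tau_j)$ on block $j$. The idle blocks of stage $i$ have total $\tau$-length $(\frac d{k-2}-2\epsilon-o(1))T_i$. The redundancy of $q$ on every other block is nonnegative. Using $\theta_{i+1}/\theta_i\to1$ again, for $\nu$-almost every $\mu$,
$$R_n(\mu,q)\ge k\Big(\frac d{k-2}-2\epsilon-o(1)\Big)\frac{\log n}2.$$
Let $\epsilon\to0$ along a sequence. □

### Comparison with restricted-risk Bayes estimation

Adding a multiple of a favored prior to an unfavorable one is the device of Hodges and Lehmann [9]. Bickel [11] combined it with Fisher information to study doing well at a point. Those problems concern one sample size. Lemma 7 measures the favored prior by $\|\nu_r\|_2^2$, whose integral over $r$ is a multiple of its Newtonian energy. This lets us add the bounds over sample sizes, which we do next.

## V. Where safe compressors can win

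### A. Gains of order log n

For compact $A$, let $\operatorname{cap}(A)$ be the infimum of $\|\varphi\|_{H^1}^2$ over $\varphi\in C_c^\infty$ with $\varphi\ge1$ on $A$. This capacity is monotone and subadditive. Moreover [17, Ch. 2], $1/\operatorname{cap}(A)$ is the minimum, over probability measures $\omega$ on $A$, of the energy
$$\|\omega\|_{H^{-1}}^2=\int_0^\infty e^{-r}\|\omega_r\|_2^2\,dr\le C\iint\frac{\omega(dx)\,\omega(dy)}{\|x-y\|^{k-2}}.\tag{12}$$
For bounded $A$, let $\operatorname{cap}_n(A)$ be the capacity of its closed $n^{-1/2}$-neighborhood. This is nonincreasing in $n$, and a gain on $A$ forces it to drop.

*Lemma 8:* Let $q$ be symbolwise safe. If $S_N-S_n\ge g\ge k$ on a bounded set $A$, then
$$\operatorname{cap}_N(A)\le\frac{C_1\log(N/n)}{g^2}\operatorname{cap}_n(A),$$
where $C_1$ depends only on $k$.

**Proof** Assume $A$ is nonempty. Let $\omega$ minimize the energy on the closed $N^{-1/2}$-neighborhood of $A$. Move its mass by at most $2N^{-1/2}$ onto a finite subset of $A$, and call the result $\nu$. For $r\ge1/N$ we have $\nu_r\le C\omega_{2r}$. Hence
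$$\int_{1/N}^1\|\nu_r\|_2^2\,dr\le\frac C{\operatorname{cap}_N(A)}.$$
Take $\varphi$ admissible for $\operatorname{cap}_n(A)$, and apply Lemma 7 to each step $(l,l+1]$ with $n\le l<N$. On that step $(t-s)/r\le1/l$. Summing and using Cauchy-Schwarz,
$$g\le\frac k2+C\|\varphi\|_{H^1}\Big(\sum_{l=n}^{N-1}\frac1l\Big)^{1/2}\operatorname{cap}_N(A)^{-1/2}.$$
The sum is at most $2\log(N/n)$. Taking the infimum over $\varphi$ proves the lemma. □

The strict inequality in Theorem 3 comes from iterating this lemma. It parallels the self-improvement of Hardy inequalities found by Koskela and Zhong [18].

*Proof of Theorem 3:* *Sufficiency.* Let $E=\bigcup_iE_i$ with $\dim_HE_i<d_i<k-2$. For all $i,m\ge1$, cover $E_i$ by balls whose radii satisfy $\sum r^{d_i}\le2^{-i-m}$. Put mass $r^{d_i}$ at each center, and normalize to obtain $\nu$. By (4), $\liminf R_n(\mu,q_\nu)/\log n\le d_i/2$ on $E_i$. Theorem 1(a) gives a symbolwise safe compressor for which this lower limit is at most $d_i/2+1<k/2$.

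*Necessity.* Fix $\eta>0$ and a unit ball $B$. It suffices to show that
$$E_\eta=\{\mu\in B:S_n(\mu)\ge3\eta\log n\text{ for infinitely many }n\}$$
has dimension less than $k-2$. Choose an integer $L\ge4$ with
$$\eta\log L\ge k,\qquad\Big(\frac{C_1}{\eta^2\log L}\Big)^{\eta/k}\le\frac14.$$
Call the block $(L^{i-1},L^i]$ *good* for $\mu$ if the lead grows on it by at least $\eta\log L$. On any of these blocks the lead grows by at most $k\log L$.

Let $F_m$ be the set of $\mu\in B$ for which at least $\eta m/k$ of the first $m$ blocks are good. If $\mu\in E_\eta$, monotonicity gives $S_{L^m}(\mu)\ge2\eta m\log L$ for infinitely many $m$. For those $m$ we have $\mu\in F_m$.

Split $F_m$ into at most $2^m$ parts according to which blocks are good. To each part apply Lemma 8 on its good blocks and monotonicity of $\operatorname{cap}_n$ on the others. Subadditivity gives
$$\operatorname{cap}_{L^m}(F_m)\le C\,2^m4^{-m}=C\,2^{-m}.\tag{13}$$

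Choose $0<\beta<1$ with $L^{\beta/2}<2$, and suppose $\limsup_m\overline{F_m}$ has dimension greater than $k-2-\beta$. By Frostman's lemma [19], it carries a probability measure $\omega$ with $\omega(B(x,r))=O(r^{k-2-\beta})$ uniformly in $x$.

Restrict $\omega$ to $\overline{F_m}$ and convolve it with the uniform law on a ball of radius $\sigma=L^{-m/2}$. The result has mass $\omega(\overline{F_m})$, and its Newtonian potential is at most
$$C\int\max(\|x-y\|,\sigma)^{2-k}\,\omega(dy)=O(\sigma^{-\beta}).$$
By (12) and (13), $\omega(\overline{F_m})=O(L^{\beta m/2}2^{-m})$. This is summable, so the Borel-Cantelli lemma gives $\omega(\limsup_m\overline{F_m})=0$, a contradiction. Hence $\dim_HE_\eta\le k-2-\beta$. □

### B. Unbounded gains

*Proof of Theorem 4(a):* If $E$ is polar, choose $\nu$ with $u_0=\infty$ on $E$. Then (7) shows that $E\subset U(q_h)$.

Conversely, let $q_\Pi$ be symbolwise safe. For $n\ge2$ put
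$$\delta_n=\frac1n-\frac1{n+1},\qquad W_n(x)=w_{1/n}(x)-\frac k{2n}-\frac{\|x\|^2}4.$$
By (3), $W_n$ is finite. It is a convex function minus a quadratic, so it is continuous and bounded below by a quadratic. Safety and (2) give $w_{1/(n+1)}\ge w_{1/n}-k\delta_n/2$. Thus $W_n$ increases to a lower semicontinuous function $W$, and $U(q_\Pi)=\{W=\infty\}$.

By (3), $e^{W_n}\le\Pi_{2/n}$. The integrals of $\Pi_{2/n}$ over any fixed ball stay bounded, so $W$ is finite almost everywhere.

Jensen's inequality gives $\log\Pi_{1/n}\ge\gamma_{\delta_n}*\log\Pi_{1/(n+1)}$. Therefore
$$w_{1/n}\ge\gamma_{2\delta_n}*w_{1/(n+1)}\ge\gamma_{2\delta_n}*w_{1/n}-k\delta_n/2,$$
which says that $W_n\ge\gamma_{2\delta_n}*W_n$. Iterating $m$ times gives $W\ge\gamma_{2m\delta_n}*W_j$ for $j\le n$. Let $n\to\infty$ with $2m\delta_n\to r$, and then let $j\to\infty$. By Fatou's lemma and monotone convergence,
$$W\ge\gamma_r*W\qquad\text{for every }r>0.$$

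In particular $W$ is integrable against Gaussians. For a test function $\psi\ge0$ we get $\int W(\gamma_r*\psi-\psi)\le0$. Dividing by $r$ and letting $r\to0$ shows that $\Delta W\le0$ as a distribution. So $W$ agrees almost everywhere with a superharmonic function $W^*$. Since $W^*$ is the limit of its averages over small balls and $W$ is lower semicontinuous, $W^*\ge W$ everywhere. Hence $\{W=\infty\}$ is polar. □

*Proof of Theorem 4(b):* Suppose the Borel set $U(q)$ has dimension greater than $k-2$. Frostman's lemma gives a compactly supported probability measure $\nu$ on it with $\nu(B(x,r))=O(r^{k-2+2\beta})$ for some $0<\beta<1$. Then $\|\nu_r\|_2^2=O(r^{\beta-1})$.

Assume, as we may, that $n_{j+1}\ge2n_j$. Lemma 7 with a fixed $\varphi$ gives
$$\int(S_{n_{j+1}}-S_{n_j})\,d\nu\le n_j^{-\beta/2+o(1)}.$$
This is summable, which contradicts $S_n\to\infty$ on $U(q)$. □

*Proof of Theorem 4(c):* For $i\ge1$ let $b=2^{i(k-2)}$, $N_i=4^{ik}$ and $s=1/N_i$, so that $b^{-k}s^{1-k/2}=1$. Let $\nu$ be uniform on the centers of the $b^k$ equal cells of the unit cube. Use the corresponding $q_h$ on the block $(N_i/2,N_i]$. Outside these blocks use $q_{ML}$. The resulting $q$ is symbolwise safe.

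By (10), $\sup u_s\le C$. Let $A_i$ be the union of the open balls of radius $\sqrt s$ about the centers. For $\mu\in A_i$, (6) bounds the saving on block $i$ below by
$$\frac{u_{2s}(\mu)-u_{4s}(\mu)}{\sup u_s}\ge c\,b^{-k}s^{1-k/2}=c.$$
So $U(q)$ contains $\bigcap_mV_m$, where $V_m=\bigcup_{i\ge m}A_i$.

We show that this intersection carries a measure of finite energy. The idea of averaging over levels appears, for logarithmic capacity, in [20]. Let $\omega^{(i)}$ be the uniform law on $A_i$. Its Newtonian potential is at most $C\sup u_s\le C$, and $\omega^{(i)}$ converges weakly to Lebesgue measure on the cube.

Let $\mathcal P$ be the closure in $H^{-1}$ of the probability measures with continuous densities on the cube. It is a complete metric space of probability measures of finite energy, and convergence in $\mathcal P$ implies weak convergence of measures.

For a continuous density $f$, the normalized measures $f\omega^{(i)}$ lie in $\mathcal P$ for large $i$. They are bounded in $H^{-1}$, and so converge to $f\,dx$ weakly in $H^{-1}$. By Mazur's lemma, convex combinations of those with $i\ge m$ converge in norm. Hence
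$$\{\omega\in\mathcal P:\omega(V_m)>1-1/m\}$$
is dense in $\mathcal P$. It is open because $V_m$ is open. By Baire's theorem some $\omega$ lies in all these sets. Since the $V_m$ decrease, $\omega(\bigcap_mV_m)=1$. Thus $U(q)$ is not polar. □

## VI. Conclusion

The guarantee that James-Stein shrinkage enjoys over ML can be given to any compressor. In the worst case it costs an added $(1+o(1))\log n$ when required at every symbol, and a factor $k/(k-2)$ when required on expanding blocks. The symbolwise guarantee also confines Rissanen's exceptional set to a countable union of sets of dimension below $k-2$, and every such union can be covered.

One quantity is left undetermined. For symbolwise safety on the hardest sets of dimension $d<k-2$, our results place the coefficient of $\frac12\log n$ between $kd/(k-2)$ and $d+2$. The gap is $2(k-2-d)/(k-2)$, which tends to zero in high dimensions when $k-d=o(k)$.

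## References

[1] N. P. Santhanam and M. Bakshi, "Universal compression of high dimensional Gaussian vectors with James-Stein shrinkage," *Proc. IEEE ISIT*, 2023.

[2] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[3] E. I. George, "Minimax multiple shrinkage estimation," *Ann. Statist.*, vol. 14, 1986.

[4] F. Komaki, "A shrinkage predictive distribution for multivariate normal observables," *Biometrika*, vol. 88, 2001.

[5] E. I. George, F. Liang, and X. Xu, "Improved minimax predictive densities under Kullback-Leibler loss," *Ann. Statist.*, vol. 34, 2006.

[6] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, 1971.

[7] L. D. Brown, E. I. George, and X. Xu, "Admissible predictive density estimation," *Ann. Statist.*, vol. 36, 2008.

[8] O. Roshka, "Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides," arXiv:2610.34309, 2026.

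[9] J. L. Hodges and E. L. Lehmann, "The use of previous experience in reaching statistical decisions," *Ann. Math. Statist.*, vol. 23, 1952.

[10] J. O. Berger, "Bayesian robustness and the Stein effect," *J. Amer. Statist. Assoc.*, vol. 77, 1982.

[11] P. J. Bickel, "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*, Academic Press, 1983.

[12] J. Rissanen, "Stochastic complexity and modeling," *Ann. Statist.*, vol. 14, 1986.

[13] A. Barron and N. Hengartner, "Information theory and superefficiency," *Ann. Statist.*, vol. 26, 1998.

[14] V. Vovk, "Superefficiency from the vantage point of computability," *Statist. Sci.*, vol. 24, 2009.

[15] N. S. Landkof, *Foundations of Modern Potential Theory*. Springer, 1972.

[16] L. I. Hedberg, "On certain convolution inequalities," *Proc. Amer. Math. Soc.*, vol. 36, 1972.

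[17] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*. Springer, 1996.

[18] P. Koskela and X. Zhong, "Hardy's inequality and the boundary size," *Proc. Amer. Math. Soc.*, vol. 131, 2003.

[19] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[20] V. Kleptsyn and F. Quintino, "Phase transition of capacity for the uniform $G_\delta$-sets," *Potential Analysis*, 2022.
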